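# Relax-and-Round Without the Graph: Optimal Value-Oracle Algorithms for Concave Coverage Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Relax-and-round algorithms approximate concave coverage to within the Poisson concavity ratio $\alpha_\varphi$, but they must read the coverage graph. With only a value oracle, the best known ratio for multi-coverage, logarithmic and isoelastic rewards is $1-1/e$. We show that the graph is not needed. For every concave reward $\varphi$ satisfying a generic nondegeneracy condition, we give a polynomial-time $(\alpha_\varphi-\varepsilon)$-approximation under any matroid constraint that uses only value queries. The hidden graph may be exponentially large, and the ratio is optimal for sublinear rewards unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For example, we improve $0.632$ to $0.827$ for $\log(1+x)$, and to $1-c^ce^{-c}/c!-\varepsilon$ for $c$-multi-coverage even when $c$ is unknown. The main tool is an inversion lemma that lets an oracle for one reward simulate other rewards on the same graph.

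## 1 Introduction

Submodular maximization is usually studied with a value oracle. This model suits objectives that average over a population that is too large to list or is observed only in aggregate. For general monotone submodular functions, the best ratio achievable with polynomially many queries is $1-1/e$ [3, 13]. Concave coverage functions admit better ratios [1, 2, 8], but the known algorithms solve a relaxation with one term per member of the population. We ask whether the improvement comes from the structure of the function or from being handed that structure.

**Definition 1.1** (Concave coverage with a value oracle). Fix a concave nondecreasing reward $\varphi:\mathbb Z_{\ge0}\to\mathbb R_{\ge0}$ with $\varphi(0)=0$ and $\varphi(1)=1$. A hidden bipartite graph $(L,R,E)$ with $|L|=n$ and hidden weights $w_j\ge0$ define
$$C(S):=\sum_{j\in R}w_j\,\varphi(|S\cap N(j)|).$$
An algorithm may query $C(S)$ for any $S\subseteq L$, and it has an independence oracle for a matroid on $L$. Its goal is to maximize $C$ over independent sets.

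The benchmark is the *Poisson concavity ratio* $\alpha_\varphi:=\inf_{x\in\mathbb Z_{\ge1}}\mathbb E[\varphi(\mathrm{Pois}(x))]/\varphi(x)$.

**Theorem 1.2** (Barman, Fawzi and Fermé [1]). *If the graph and weights are part of the input, there is a polynomial-time $\alpha_\varphi$-approximation. If $\varphi(x)=o(x)$, then for every $\varepsilon>0$ the ratio $\alpha_\varphi+\varepsilon$ is NP-hard, even under a cardinality constraint.*

Fahrbach, Liaee and Zadimoghaddam [8] accelerated this algorithm by running gradient ascent on a smooth surrogate and then applying swap rounding. Their rounding step never looks at the graph, but every gradient step does. They also showed that greedy can be stuck near $1-1/e$ on multi-coverage instances for which $\alpha_\varphi$ is close to $1$.

Our result needs one condition on the reward. Write $\Delta\psi(a):=\psi(a+1)-\psi(a)$.

**Definition 1.3.** A sequence $\psi$ is *nondegenerate* if $\Delta^r\psi(0)\ne0$ for all sufficiently large $r$ and $\limsup_{r\to\infty}|\Delta^r\psi(0)|^{1/r}>0$.

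**Theorem 1.4.** *For every nondegenerate reward $\varphi$ and every $\varepsilon>0$, there is a randomized algorithm that uses $n^{O_{\varphi,\varepsilon}(1)}$ time and queries and returns an independent set $S$ with*
$$\mathbb E[C(S)]\ge(\alpha_\varphi-\varepsilon)\cdot\mathrm{OPT}.$$

An explicit graph implements the oracle, so Theorem 1.2 makes this ratio optimal for sublinear rewards unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Table 1.** Guarantees for concave coverage, where $\beta=\lim_{a\to\infty}\Delta\varphi(a)$.

| Algorithm | Access | Approximation | $\log(1+x)$ |
|---|---|---|---|
| Continuous greedy [3] | oracle | $1-1/e$ | 0.632 |
| Sviridenko et al. [15] | oracle | $1-(1-\beta)/e-\varepsilon$ | 0.632 |
| Barman et al. [1] | graph | $\alpha_\varphi$ | 0.827 |
| Fahrbach et al. [8] (cardinality) | graph | $\alpha_\varphi-\varepsilon$ | 0.827 |
| This paper | oracle | $\alpha_\varphi-\varepsilon$ | 0.827 |

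### 1.1 Our contributions

- *Simulating other rewards.* In Section 3, we combine queries on random subsets, with signed coefficients of polynomial size, to simulate other rewards on the hidden graph. The proof uses LP duality and the Mellin transform.

- *Large thresholds.* In Section 4, we show that a damped gradient of the multilinear extension handles rewards that are linear up to $c$. On its own, this gives a $(1-1/\sqrt c-\varepsilon)$-approximation in $\mathrm{poly}(n/\varepsilon)$ time, even if each right node has its own unknown reward.

- *Relax-and-round from queries.* In Section 5, we combine these tools to prove Theorem 1.4. The oracle need not determine the low-degree right nodes, so we treat them with a relaxation that depends only on their total set function.

- *Approximation ratios.* In Section 6, we verify nondegeneracy for multi-coverage, piecewise linear, logarithmic, isoelastic, harmonic and geometric rewards. Moreover, every concave reward becomes nondegenerate under all but countably many increases of its first marginal value.

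Two questions remain open. We do not cover degenerate nonlinear rewards. Also, the exponent in Theorem 1.4 comes from a compactness argument, and we give no explicit bound on it.

### 1.2 Related work

**Submodular maximization.** The $1-1/e$ ratio under a matroid constraint was first obtained for explicitly given sums of weighted rank functions, and later from a value oracle [3]. Theorem 1.4 takes the analogous step for $\alpha_\varphi$. Bounded curvature gives better oracle guarantees [15], but the curvature of a sublinear reward approaches $1$. Filmus and Ward [9] guide local search by positive combinations of values on random subsets.

**Concave coverage.** Tight ratios for explicit graphs are due to [1, 2, 6]. Husić et al. [11] extend this approach to sums of matroid rank functions whose summands are given. For ordinary coverage, Chakrabarty and Huang [4] reconstruct the graph with a number of exact queries polynomial in $n$ and $|R|$. Our bounds do not depend on $|R|$.

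**Techniques.** Bounding a linear estimator through LP duality and complex analysis follows Moitra and Saks [12], who studied population recovery. Sampling with probabilities $1-e^{-x_i}$ comes from Dughmi, Roughgarden and Yan [7]. The relaxation for low-degree nodes is that of Sherali and Adams [14].

## 2 Preliminaries

**Notation.** Constants may depend on $\varphi$, $\varepsilon$ and the fixed parameters of each lemma, but never on the instance. Let $b_r:=\Delta^r\varphi(0)$. Newton's formula gives, for any sequence $\psi$,
$$\mathbb E[\psi(\mathrm{Bin}(a,h))]=\sum_{r}\binom ar h^r\,\Delta^r\psi(0).\tag{1}$$
With $\mu_c:=-\Delta^2\varphi(c-1)\ge0$, the piecewise linear extension of $\varphi$ is
$$\varphi(y)=\beta y+\sum_{c\ge1}\mu_c\min(y,c).\tag{2}$$

**Graphs.** We delete the loops of the matroid and scale so that $\max_iC(\{i\})=1$. Thus $\mathrm{OPT}\ge1$. Let $a_j(S):=|S\cap N(j)|$ and $R(U):=\{j:U\subseteq N(j)\}$. For disjoint sets $S$ and $U\neq\varnothing$,
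$$\Delta_UC(S):=\sum_{V\subseteq U}(-1)^{|U\setminus V|}C(S\cup V)=\sum_{j\in R(U)}w_j\,\Delta^{|U|}\varphi(a_j(S)).\tag{3}$$
This quantity costs $2^{|U|}$ queries and has absolute value at most $2^{|U|}$.

**Extensions.** For $\mathbf x\in[0,1]^n$, let $y_j:=\sum_{i\in N(j)}x_i$ and $C(\mathbf x):=\sum_jw_j\varphi(y_j)$. Let $S_{\mathbf x}$ contain each $i$ independently with probability $x_i$, and let $F(\mathbf x):=\mathbb E[C(S_{\mathbf x})]$. By [1, Theorem 2] and Jensen's inequality,
$$\alpha_\varphi C(\mathbf x)\le F(\mathbf x)\le C(\mathbf x).\tag{4}$$
For $\mathbf x$ in the matroid polytope $\mathcal P$, swap rounding [5] returns an independent set $S$ with $\mathbb E[C(S)]\ge F(\mathbf x)$. It makes no value queries.

**Shares.** We measure errors against the *share* of element $i$,
$$s_i(\mathbf x):=\int_0^1\partial_iF(t\mathbf x)\,dt=\sum_{j\in N(i)}w_j\,\mathbb E\left[\frac{\varphi(Y_j+1)}{Y_j+1}\right],\qquad Y_j:=a_j(S_{\mathbf x}\setminus\{i\}).$$
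The equality holds because $\mathrm{Bin}(a,t)$ is uniform on $\{0,\dots,a\}$ when $t$ is uniform on $[0,1]$. Shares are nonincreasing in $\mathbf x$, and the integral formula gives
$$\langle\mathbf s(\mathbf x),\mathbf x\rangle=F(\mathbf x),\qquad s_i(\mathbf z)\le2s_i(\mathbf x)\ \text{ whenever }\mathbf z\ge\mathbf x/2.\tag{5}$$

**Projected gradient ascent.** Let $\mathcal Q$ be compact and convex with diameter at most $B$. Set $\mathbf u^{(t+1)}=\Pi_{\mathcal Q}(\mathbf u^{(t)}+\eta\mathbf g^{(t)})$, where $\|\mathbf g^{(t)}\|_2\le G$ and $\eta=B/(G\sqrt T)$. For any such vectors $\mathbf g^{(t)}$ and any $\mathbf u^*\in\mathcal Q$, the standard regret bound [16] is
$$\frac1T\sum_{t=1}^T\langle\mathbf g^{(t)},\mathbf u^*-\mathbf u^{(t)}\rangle\le\frac{BG}{\sqrt T}.\tag{6}$$

**Estimators.** An *estimator* for a quantity is a polynomial-time randomized procedure whose output is bounded in absolute value by $n^{O(1)}$. Its *bias* is the distance between its mean and that quantity.

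We assume that $\varphi(a)$ can be computed to $b$ bits in $\mathrm{poly}(a,b)$ time. Projections are computed with the ellipsoid method [10]. Our algorithms tolerate sufficiently small inverse-polynomial numerical errors, so we do not track them.

## 3 Simulating other rewards

### 3.1 Warm-up: Multi-coverage

Let $\varphi(x)=\min(x,c)$. Then $\Delta^2\varphi(a)=-\mathbf 1[a=c-1]$, so
$$b_r=(-1)^{r-c}\binom{r-2}{c-1}\qquad(r\ge2).\tag{7}$$
Suppose $c\ge2$, and draw $h$ with density $(c-1)(1-h)^{c-2}$. Then $\mathbb E[h^\ell]=1/\binom{\ell+c-1}{c-1}$, and (1) gives
$$\mathbb E[\Delta^{c+1}\varphi(\mathrm{Bin}(a,h))]=-\mathbf 1[a=0].$$
Now take $|U|=c+1$ and evaluate (3) on a subset of $S$ sampled at rate $h$. Up to sign, the mean is the total weight of the right nodes that are adjacent to all of $U$ and to none of $S$.

### 3.2 The inversion lemma

For general rewards, we replace this identity with an approximate one. Let $\mathrm{Hyp}(n,a,\ell)$ be the number of marked items in a uniform $\ell$-subset of $n$ items, $a$ of which are marked.

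**Lemma 3.1** (Inversion). *Let $\omega$ be a positive nonincreasing sequence with $\omega(a)=\Omega((1+a)^{-D})$ for some $D\ge1$. Let $\psi$ be nondegenerate with $|\psi|=O(\omega)$. Let $\chi$ be finitely supported, with $\Delta^r\chi(0)=0$ whenever $\Delta^r\psi(0)=0$. For every $\delta>0$ there is a $K$ such that, for every $n\geq 0$, some coefficients with $\sum_{\ell=0}^n|\gamma_\ell|\le(n+2)^K$ satisfy*
$$\Big|\chi(a)-\sum_{\ell=0}^n\gamma_\ell\,\mathbb E[\psi(\mathrm{Hyp}(n,a,\ell))]\Big|\le\delta\,\omega(a)\qquad\text{for all }0\le a\le n.$$

*Proof sketch.* If the lemma fails, duality gives signed measures that correlate with $\chi$ and nearly annihilate every subsampled version of $\psi$. We bound the Mellin transforms of their generating functions on wider and wider strips. This forces their limit to be a combination of the difference operators that annihilate $\psi$, and these also annihilate $\chi$. The full proof is in Appendix A.1. ∎

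The algorithm finds the coefficients by minimizing $\sum_\ell|\gamma_\ell|$ subject to these inequalities. This is a linear program with $O(n)$ variables and constraints.

### 3.3 Statistics of the hidden graph

Fix $d\ge2$ such that $b_r\ne0$ for all $r\ge d$. Call a right node *small* if $\deg(j)<d$, and *large* otherwise. By Newton's formula, the small nodes contribute $\sum_{U\subseteq S,\,0<|U|<d}\kappa_U$ to $C(S)$, where
$$\kappa_U:=b_{|U|}\sum_{j\in R(U)\text{ small}}w_j.$$

**Lemma 3.2** (Small nodes). *For every $\delta>0$, the numbers $\kappa_U$ have estimators whose biases $e_U$ satisfy $\sum_{U\ni i}e_U\le\delta\,s_i(\mathbf 1)$ for all $i\in L$.*

**Lemma 3.3** (Large nodes). *Let $\delta>0$ and let $\chi$ be supported on $\{0,\dots,d-2\}$. For $i\in L$ and $\mathbf z\in[0,1]^n$, the quantity*
$$\sum_{j\in N(i)\text{ large}}w_j\,\mathbb E[\chi(a_j(S_{\mathbf z}\setminus\{i\}))]$$
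*has an estimator with bias at most $\delta\,s_i(\mathbf z)$.*

*Proof sketch.* We apply Lemma 3.1 to smoothed versions of $\Delta^r\varphi$, which we access through (3). A small node is recognized by having few neighbors outside $U$. A large node is counted exactly once, through its first $d-1$ neighbors other than $i$ in a suitable order. Full proofs are in Appendix A.2. ∎

## 4 Large thresholds

Lemma 3.3 reaches the terms of (2) with $c<d$. The remaining terms need no inversion.

**Lemma 4.1** (Damped gradient). *Let $\lambda>0$. Let $f$ be a nonnegative combination of functions $S\mapsto\min(|S\cap N|,c)$ with integers $c\ge1/(4\lambda^2)$, and let $F_f$ be its multilinear extension. For $\mathbf z\in[0,1)^n$, set*
$$g_i:=\Big(1-\frac{\lambda z_i}{1-z_i}\Big)\,\partial_iF_f(\mathbf z).$$
*Then every $O\subseteq L$ satisfies $F_f(\mathbf z)+\langle\mathbf g,\mathbf 1_O-\mathbf z\rangle\ge(1-2\lambda)f(O)$.*

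Linear terms are included by taking $c\ge n$.

*Proof sketch.* Without damping, the inequality loses value only when $|S_{\mathbf z}\cap N|$ equals $c$ exactly. This event can be likely only if many coordinates are close to $1$, and then the damping term pays for it. The full proof is in Appendix B. ∎

**Theorem 4.2.** *Suppose each right node has its own unknown concave nondecreasing reward that vanishes at $0$ and is linear on $\{0,\dots,c\}$. Given $c$ and a value oracle, one can find an independent set of expected value at least $(1-1/\sqrt c-\varepsilon)\,\mathrm{OPT}$ in $\mathrm{poly}(n/\varepsilon)$ time.*

*Proof.* Let $\lambda=1/(2\sqrt c)$ and $\zeta=\varepsilon/(2n)$. Run projected gradient ascent on $(1-\zeta)\mathcal P$ along the vector $\mathbf g$ of Lemma 4.1, replacing $\partial_iF(\mathbf z)$ by the unbiased sample $\Delta_{\{i\}}C(S_{\mathbf z}\setminus\{i\})$. The sampled coordinates are $O(1/\zeta)$ in absolute value. Since $g_i\le1$, an optimal set $O$ satisfies
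$$\langle\mathbf g,(1-\zeta)\mathbf 1_O-\mathbf z\rangle\ge(1-2\lambda)\mathrm{OPT}-F(\mathbf z)-\varepsilon/2.$$
After $\mathrm{poly}(n/\varepsilon)$ steps, the right side of (6) is at most $\varepsilon/2$. Applying swap rounding to a uniformly random iterate gives the result. ∎

## 5 Algorithm

Fix $\varepsilon\le1/2$, and choose $d\ge\varepsilon^{-2}$ as in Section 3.3. Let $\varphi^{\rm lo}(y):=\sum_{c<d}\mu_c\min(y,c)$. We split $C=C_1+C_2+C_3$ as follows:

- $C_1$ consists of the small nodes, with reward $\varphi$.
- $C_2$ consists of the large nodes, with reward $\varphi^{\rm lo}$.
- $C_3$ consists of the large nodes, with reward $\varphi-\varphi^{\rm lo}$.

Write $C_k(\mathbf x)$ and $F_k(\mathbf x)$ for the two extensions of $C_k$.

**The polytope.** Let $\mathcal Q$ consist of the vectors $\mathbf u=(u_U)_{0<|U|<d}$ whose singleton coordinates $x_i:=u_{\{i\}}$ form a point of $\mathcal P$, and which satisfy
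$$\sum_{V\subseteq W\subseteq U}(-1)^{|W\setminus V|}u_W\ge0\qquad(V\subseteq U,\ |U|<d),$$
where $u_\varnothing:=1$. These constraints say that each $U$ has a random subset that contains each $W\subseteq U$ with probability $u_W$. In particular, $0\le u_U\le x_i$ for $i\in U$.

An independent set $S$ lifts to the point $u_U=\mathbf 1[U\subseteq S]$. We embed vectors of $\mathbb R^n$ in the singleton coordinates.

**The ascent direction.** Let $\xi$ be uniform on $[0,\varepsilon]$, and define
$$\bar\varphi(y):=\sum_{c<d}\mu_c\,\mathbb E[\min(y,c-\xi)],\qquad\bar C_2(\mathbf x):=\sum_{j\text{ large}}w_j\,\bar\varphi(y_j).$$
The function $\bar\varphi$ is concave and continuously differentiable, and $(1-\varepsilon)\varphi^{\rm lo}\le\bar\varphi\le\varphi^{\rm lo}$.

Let $\mathbf g(\mathbf x)$ be the vector of Lemma 4.1 for $f=C_3$, $\lambda=\varepsilon/2$ and $\mathbf z=(1-\varepsilon)\mathbf x$. Its damping factors lie in $[1/2,1]$. Set
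$$\boldsymbol\Gamma(\mathbf x):=\boldsymbol\kappa+\nabla\bar C_2(\mathbf x)+\mathbf g(\mathbf x).$$

> **Algorithm 1.** `OracleRelaxAndRound`
>
> 1. Set $\mathbf u^{(1)}\gets\mathbf 0$.
> 2. For $t=1,\dots,T$:
>    - Let $\mathbf x^{(t)}$ be the singleton part of $\mathbf u^{(t)}$.
>    - Sample $\widehat{\boldsymbol\Gamma}$ and $\widehat{\mathbf s}$ at $\mathbf x^{(t)}$ using Lemma 5.2.
>    - Set $\mathbf u^{(t+1)}\gets\Pi_{\mathcal Q}\big(\mathbf u^{(t)}+\eta(\widehat{\boldsymbol\Gamma}+\varepsilon\widehat{\mathbf s})\big)$.
> 3. Return `SwapRound`$\big(\frac1T\sum_t\mathbf x^{(t)}\big)$.

We choose $T$ and $\eta$ so that the right side of (6) is at most $\varepsilon$. The term $\varepsilon\widehat{\mathbf s}$ makes the estimation error one-sided. This matters because the shares of an optimal set can sum to much more than $\mathrm{OPT}$.

### 5.1 Progress along the ascent direction

**Lemma 5.1.** *Let $\mathbf u^*$ be the lift of an optimal set $O$. Every $\mathbf u\in\mathcal Q$ with singleton part $\mathbf x$ satisfies*
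$$\langle\boldsymbol\Gamma(\mathbf x),\mathbf u^*-\mathbf u\rangle\ge(1-\varepsilon)\,\mathrm{OPT}-\frac{C(\mathbf x)}{1-\varepsilon}.$$

*Proof.* For a small node $j$, let $V_j$ be the random subset of $N(j)$ described by $\mathbf u$. By Newton's formula and Jensen's inequality,
$$\langle\boldsymbol\kappa,\mathbf u\rangle=\sum_{j\text{ small}}w_j\,\mathbb E[\varphi(|V_j|)]\le C_1(\mathbf x).$$
Hence $\langle\boldsymbol\kappa,\mathbf u^*-\mathbf u\rangle\ge C_1(O)-C_1(\mathbf x)$.

Concavity of $\bar C_2$ gives
$$\langle\nabla\bar C_2(\mathbf x),\mathbf 1_O-\mathbf x\rangle\ge(1-\varepsilon)C_2(O)-C_2(\mathbf x).$$

Finally, submodularity gives $\langle\mathbf g,\mathbf z\rangle\le\langle\nabla F_3(\mathbf z),\mathbf z\rangle\le F_3(\mathbf z)$, and Jensen's inequality gives $F_3(\mathbf z)\le C_3(\mathbf x)$. By Lemma 4.1,
$$\langle\mathbf g,\mathbf 1_O-\mathbf x\rangle=\langle\mathbf g,\mathbf 1_O-\mathbf z\rangle-\frac{\varepsilon}{1-\varepsilon}\langle\mathbf g,\mathbf z\rangle\ge(1-\varepsilon)C_3(O)-\frac{C_3(\mathbf x)}{1-\varepsilon}.$$
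Adding the three bounds proves the lemma. ∎

### 5.2 Estimating the ascent direction

**Lemma 5.2.** *The vector $\mathbf s(\mathbf x)$ has an unbiased estimator. The vector $\boldsymbol\Gamma(\mathbf x)$ has an estimator with mean $\boldsymbol\Gamma(\mathbf x)+\mathbf e$, where $\sum_{U\ni i}|e_U|\le\varepsilon s_i(\mathbf x)$ for all $i$.*

*Proof.* To estimate $s_i(\mathbf x)$, output $\Delta_{\{i\}}C(S_{t\mathbf x}\setminus\{i\})$ for a uniform $t\in[0,1]$. For $\boldsymbol\Gamma$, we use Lemmas 3.2 and 3.3 with a constant $\delta$ that we choose last. Lemma 3.2 handles $\boldsymbol\kappa$, since $s_i(\mathbf 1)\le s_i(\mathbf x)$.

*The surrogate gradient.* The derivative $\bar\varphi'$ is continuous and vanishes beyond $d$. Thus $v\mapsto\bar\varphi'(-\log v)/v$ extends continuously to $[0,1]$. By the Weierstrass theorem, there are constants $p_1,\dots,p_J$ with
$$\Big|\bar\varphi'(y)-\sum_{\ell=1}^Jp_\ell e^{-\ell y}\Big|\le\frac\varepsilon2e^{-y}\qquad(y\ge0).$$
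We have $e^{-y_j}\le1/(1+y_j)\le\mathbb E[1/(1+Y_j)]$. So replacing $\bar\varphi'$ by this sum changes $\partial_i\bar C_2$ by at most $\varepsilon s_i(\mathbf x)/2$.

Let $\mathbf z^\ell$ have coordinates $1-e^{-\ell x_k}$, so that $\mathbf z^\ell\ge\mathbf x/2$. For $j\in N(i)$,
$$e^{-\ell y_j}=e^{-\ell x_i}\Pr\big(a_j(S_{\mathbf z^\ell}\setminus\{i\})=0\big).$$
By Lemma 3.3 and (5), we can estimate each of the $J$ resulting sums with bias at most $2\delta s_i(\mathbf x)$.

*The damped gradient.* At $\mathbf z=(1-\varepsilon)\mathbf x$, write $\partial_iF_3=\partial_iF-\partial_iF_1-\partial_iF_2$. The first term has an unbiased estimator. The second equals $\sum_{U\ni i}\kappa_U\prod_{k\in U\setminus\{i\}}z_k$, so Lemma 3.2 estimates it with bias at most $\delta s_i(\mathbf x)$. Lemma 3.3 with $\chi=\Delta\varphi^{\rm lo}$ estimates the third with bias at most $2\delta s_i(\mathbf x)$. Damping does not increase these biases.

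The total is at most $\big(\varepsilon/2+\delta(4+2\sum_\ell|p_\ell|)\big)s_i(\mathbf x)$, which is at most $\varepsilon s_i(\mathbf x)$ for small $\delta$. ∎

### 5.3 Analysis: Putting everything together

*Proof of Theorem 1.4.*

**Approximation ratio.** Every $\mathbf v\in\mathcal Q$ has $0\le v_U\le v_{\{i\}}$ for $i\in U$. Lemma 5.2 therefore gives $|\langle\mathbf e,\mathbf v\rangle|\le\varepsilon\langle\mathbf s(\mathbf x),\mathbf v\rangle$. Apply this to $\mathbf u^*$ and $\mathbf u$, and use (4) and (5):
$$\langle\mathbf e+\varepsilon\mathbf s(\mathbf x),\mathbf u^*-\mathbf u\rangle\ge-2\varepsilon F(\mathbf x)\ge-2\varepsilon C(\mathbf x).$$
Together with Lemma 5.1, this shows that
$$\mathbb E\big[\langle\widehat{\boldsymbol\Gamma}+\varepsilon\widehat{\mathbf s},\mathbf u^*-\mathbf u^{(t)}\rangle\,\big|\,\mathbf u^{(t)}\big]\ge(1-\varepsilon)\mathrm{OPT}-(1+4\varepsilon)C(\mathbf x^{(t)}).$$
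Let $\bar{\mathbf x}$ be the average iterate. By (6), concavity of $C(\mathbf x)$ and $\mathrm{OPT}\ge1$,
$$\mathbb E[C(\bar{\mathbf x})]\ge\frac{1-2\varepsilon}{1+4\varepsilon}\,\mathrm{OPT}\ge(1-6\varepsilon)\,\mathrm{OPT}.$$
Swap rounding and (4) give $\mathbb E[C(S)]\ge\alpha_\varphi(1-6\varepsilon)\,\mathrm{OPT}$. It remains to replace $\varepsilon$ by $\varepsilon/6$.

**Running time.** The polytope $\mathcal Q$ lies in a unit cube of dimension $O(n^{d})$ and has a polynomial-time separation oracle. Each estimator runs in polynomial time, and its output has a polynomial bound computable from its coefficients. Hence $B$, $G$ and $T=\lceil(BG/\varepsilon)^2\rceil$ are polynomial in $n$. ∎

## 6 Approximation ratios

Linear rewards are maximized exactly by the greedy algorithm. The next result covers the other standard rewards. Rescaling a reward does not affect nondegeneracy.

**Theorem 6.1.** *The following rewards are nondegenerate:*

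1. *every nonlinear reward with finitely many breakpoints;*
2. *every nonlinear reward with $\Delta\varphi(a)=\int_{[0,1]}(1-p)^a\,d\nu(p)$ for a nonnegative measure $\nu$;*
3. *$\varphi(x)+t\min(x,1)$, for any reward $\varphi$ and all but countably many $t\ge0$.*

*Proof.* In the first case, (2) and (7) show that $(-1)^rb_r$ is a nonzero polynomial in $r$ for $r\ge2$. In the second, $|b_r|=\int p^{r-1}d\nu(p)$ and $\nu((0,1])>0$. In the third, the $r$-th difference is $b_r-(-1)^rt$. It vanishes for some $r\ge1$ for only countably many $t$, and it tends to zero for at most one $t$. ∎

The second case includes harmonic rewards ($\nu$ uniform) and geometric rewards ($\nu$ an atom). It also includes $\log(1+x)$ and $x^{1-\gamma}$ for $0<\gamma<1$, which are positive mixtures of the functions $1-e^{-tx}$. Using the values of $\alpha_\varphi$ from [1, 8], Theorem 1.4 gives $0.827$ for $\log(1+x)$, $0.773$ for $\sqrt x$, and $0.796$ for proportional approval voting.

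**Corollary 6.2.** *For every $\varepsilon>0$, a single value-oracle algorithm running in $n^{O_\varepsilon(1)}$ time achieves ratio $1-c^ce^{-c}/c!-\varepsilon$ for $c$-multi-coverage, for all $c$ and without knowing $c$.*

*Proof.* Let $c_0=\lceil4/\varepsilon^2\rceil$. Run the algorithm of Theorem 1.4 for each guess $c<c_0$, and that of Theorem 4.2 with parameters $c_0$ and $\varepsilon/2$. Every run returns an independent set within its time bound, even under a wrong guess. Return the best of these sets. ∎

## References

1. S. Barman, O. Fawzi, P. Fermé. Tight approximation guarantees for concave coverage problems. STACS 2021. arXiv:2010.00970.
2. S. Barman, O. Fawzi, S. Ghoshal, E. Gürpınar. Tight approximation bounds for maximum multi-coverage. *Math. Program.*, 2022.
3. G. Calinescu, C. Chekuri, M. Pál, J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 2011.
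4. D. Chakrabarty, Z. Huang. Recognizing coverage functions. *SIAM J. Discrete Math.*, 2015.
5. C. Chekuri, J. Vondrák, R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. FOCS 2010.
6. S. Dudycz, P. Manurangsi, J. Marcinkowski, K. Sornat. Tight approximation for proportional approval voting. IJCAI 2020.
7. S. Dughmi, T. Roughgarden, Q. Yan. From convex optimization to randomized mechanisms: toward optimal combinatorial auctions. STOC 2011.
8. M. Fahrbach, M. Liaee, M. Zadimoghaddam. Accelerated relax-and-round for concave coverage problems. arXiv:2605.06900, 2026.
9. Y. Filmus, J. Ward. A tight combinatorial algorithm for submodular maximization subject to a matroid constraint. FOCS 2012.
10. M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
11. E. Husić, Z. K. Koh, G. Loho, L. A. Végh. On the correlation gap of matroids. arXiv:2209.09896.
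12. A. Moitra, M. Saks. A polynomial time algorithm for lossy population recovery. FOCS 2013.
13. G. L. Nemhauser, L. A. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Math. Oper. Res.*, 1978.
14. H. D. Sherali, W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.*, 1990.
15. M. Sviridenko, J. Vondrák, J. Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. *Math. Oper. Res.*, 2017.
16. M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML 2003.

## A Analysis for Section 3

### A.1 Proof of Lemma 3.1

We use two classical facts.

*Markov's inequality.* A polynomial $g$ of degree at most $n$ satisfies $\|g'\|\le2n^2\|g\|$ in the supremum norm on $[0,1]$.

*Poisson's inequality for a strip.* Let $f\not\equiv0$ be analytic near the strip $x_0\le\operatorname{Re}\sigma\le x_0+w$, with $\log|f(\sigma)|\le O(1+|\sigma|)$ there. For $0<x<w$,
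$$\log|f(x_0+x+iy)|\le\int_{\mathbb R} P_w(x,t-y)\log|f(x_0+w+it)|\,dt+\int_{\mathbb R} P_w(w-x,t-y)\log|f(x_0+it)|\,dt,\tag{8}$$
where
$$P_w(x,t):=\frac{\sin(\pi x/w)}{2w\,(\cosh(\pi t/w)+\cos(\pi x/w))},\qquad\int_{\mathbb R} P_w(x,t)\,dt=\frac xw.$$

Let $Z:=\{r:\Delta^r\psi(0)=0\}$, which is finite. Below, $A$ denotes a positive constant that depends only on $\psi,\omega,\chi,D$ and may change between occurrences.

**Duality.** Suppose the lemma fails for some $\delta$. Then for each integer $K\ge1$ it fails for some $n=n_K$. The separating hyperplane theorem gives a vector $v_K$ supported on $\{0,\dots,n\}$ with $\sum_a|v_K(a)|\,\omega(a)=1$ and
$$\langle v_K,\chi\rangle>\delta+(n+2)^K\max_\ell\Big|\sum_av_K(a)\,\mathbb E[\psi(\mathrm{Hyp}(n,a,\ell))]\Big|.\tag{9}$$
The left side is at most $A$, because $\chi$ is finitely supported. Also $|v_K(a)|\le A(1+a)^D$. We pass to a subsequence along which $v_K\to v$ pointwise. Then $\langle v,\chi\rangle\ge\delta$, and we will contradict this.

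Define the polynomials
$$M_K(h):=\sum_av_K(a)(1-h)^a,\qquad g_K(h):=\sum_av_K(a)\,\mathbb E[\psi(\mathrm{Bin}(a,h))].$$
For $0<h\le1$, we have $|M_K(h)|\le\sup_a(1-h)^a/\omega(a)\le Ah^{-D}$. Moreover, $M_K(h)\to M(h):=\sum_av(a)(1-h)^a$, and $M$ is analytic on $|1-h|<1$.

The law $\mathrm{Bin}(a,h)$ is the mixture of $\mathrm{Hyp}(n,a,\ell)$ over $\ell\sim\mathrm{Bin}(n,h)$. So (9) gives $\|g_K\|\le A(n+2)^{-K}$. By Markov's inequality,
$$\|g_K^{(r)}\|\to0\quad\text{as }K\to\infty,\text{ for each fixed }r\geq 0.\tag{10}$$
Let $m_{K,r}$ be the coefficient of $h^r$ in $M_K$. By (1), the corresponding coefficient of $g_K$ is $(-1)^r\Delta^r\psi(0)\,m_{K,r}$. Hence $m_{K,r}\to0$ for each $r\notin Z$.

**A Mellin identity.** For a function $p$ on $(0,1]$, write $\widetilde p(\sigma):=\int_0^1p(h)h^{-\sigma-1}dh$. If $p(h)=\sum_rp_rh^r$ is a polynomial, this continues to the rational function $\sum_rp_r/(r-\sigma)$. Let
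$$k_a(\sigma):=\frac{a!}{\prod_{l=0}^a(l-\sigma)},\qquad c_b(\sigma):=(-1)^b\binom\sigma b,\qquad\Psi(\sigma):=\sum_{b\ge0}c_b(\sigma)\psi(b).$$
The beta integral gives
$$\widetilde M_K=\sum_av_K(a)\,k_a,\qquad\widetilde g_K=\sum_av_K(a)\,k_a\sum_{b\le a}c_b\,\psi(b).$$
Thus $\Psi\widetilde M_K-\widetilde g_K$ consists of the terms with $b>a$, for which
$$k_ac_b=\frac1b\prod_{l=a+1}^{b-1}\Big(1-\frac\sigma l\Big).$$

Suppose $\operatorname{Re}\sigma\ge1$. For $l\ge2$,
$$\Big|1-\frac\sigma l\Big|=\frac{l-1}l\,\Big|1-\frac{\sigma-1}{l-1}\Big|\le\frac{l-1}{l}\Big(1+\frac{|\sigma|^2}{(l-1)^2}\Big)^{1/2}.$$
Since $\prod_{l\ge1}(1+|\sigma|^2/l^2)\le e^{\pi|\sigma|}$, we get $|k_ac_b|\le\frac a{b(b-1)}e^{\pi|\sigma|/2}$ for $b>a\ge1$. These bounds sum over $b$ to $e^{\pi|\sigma|/2}$. For $a=0$, we have $k_0c_1=1$ and $k_0c_b=(1-\sigma)k_1c_b$. Hence $\sum_{b>a}|k_ac_b|\le e^{3|\sigma|}$ for every $a\geq 0$.

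As $k_0=-1/\sigma$, the series $\Psi$ converges locally uniformly and is analytic for $\operatorname{Re}\sigma>1$. Also $|\psi(b)|\le A\omega(a)$ for $b>a$. It follows that, for $\operatorname{Re}\sigma>1$,
$$|\Psi(\sigma)|\le Ae^{4|\sigma|},\qquad|\Psi(\sigma)\widetilde M_K(\sigma)-\widetilde g_K(\sigma)|\le Ae^{3|\sigma|}.\tag{11}$$

**An averaged lower bound on $\Psi$.** At an integer $r$ we have $|\Psi(r)|=|\Delta^r\psi(0)|$. By nondegeneracy, there are arbitrarily large $r$ with $\log|\Psi(r)|\ge-Ar$. Fix such an $r$, and let $q:=\lfloor r/2\rfloor-1/2$. We take $r$ large enough that $q>2D+2$.

Apply (8) to $\Psi$ at the center $r$ of the strip $q\le\operatorname{Re}\sigma\le2r-q$. Its width $w$ lies in $[2q,4q]$, and both kernels equal
$$\frac1{2w\cosh(\pi t/w)}\ge\frac{e^{-\pi|t|/(2q)}}{8q}.$$
By (11), the positive parts of the two integrands contribute at most $Aq$. Writing $\log^-u:=\max(0,-\log u)$, we obtain
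$$\int_{\mathbb R}\log^-|\Psi(q+it)|\;e^{-\pi|t|/(2q)}\,dt\le Aq^2.\tag{12}$$

**A uniform upper bound on $\widetilde M_K$.** Let $\Lambda(\sigma):=\prod_{l\in Z}\frac{\sigma-l}{\sigma+D+2}$, which is bounded on $\operatorname{Re}\sigma\ge-D-1$. Define
$$H_K(\sigma):=\Lambda(\sigma)\Big(\widetilde M_K(\sigma)-\sum_{0\le l<q,\ l\notin Z}\frac{m_{K,l}}{l-\sigma}\Big).$$
This rational function is bounded and has no poles on the strip $-D-1\le\operatorname{Re}\sigma\le q$. Since $q$ is a half-integer, the subtracted sum tends to zero uniformly on both boundary lines as $K\to\infty$.

On the left line, $|M_K(h)|\le Ah^{-D}$ gives $|H_K|\le A$ for large $K$. On the right line, we split $g_K$ into its Taylor polynomial of degree $q-1/2$ and a remainder. This gives
$$|\widetilde g_K(q+it)|\le2\sum_{l\le q+1/2}\|g_K^{(l)}\|,$$
which tends to zero by (10). So for large $K$, (11) yields
$$\log|H_K(q+it)|\le A+3(q+|t|)+\log^-|\Psi(q+it)|.$$

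Now let $\sigma=x-D-1+iy$ lie in $\Omega_q:=\{\operatorname{Re}\sigma>-D-1,\ |\sigma|<q/2\}$. The width $w=q+D+1$ of our strip satisfies $q\le w\le2q$, $x\le3w/4$ and $|y|\le w/2$. Therefore
$$P_w(x,t-y)\le Axq^{-2}e^{-\pi|t|/(2q)}.$$
By (8) and (12), $\log|H_K(\sigma)|\le A+Ax$. Thus, for all large $K$,
$$|H_K(\sigma)|\le Ae^{A_0\operatorname{Re}\sigma}\qquad(\sigma\in\Omega_q),\tag{13}$$
where the positive constants $A$ and $A_0$ depend on neither $K$ nor $q$.

**Passing to the limit.** For $-D-1<\operatorname{Re}\sigma<-D$, dominated convergence gives $H_K\to\Lambda\widetilde M$. By Vitali's theorem, $\Lambda\widetilde M$ extends analytically to $\Omega_q$ and satisfies (13). Since $q$ can be arbitrarily large, the same holds on the half-plane $\operatorname{Re}\sigma>-D-1$.

Thus $\widetilde M$ has at most simple poles in this half-plane, all in $Z$. Choose numbers $\rho_l$ so that the transform of
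$$E(h):=M(h)-\sum_{l\in Z}\rho_lh^l$$
has no poles. As $|\Lambda|$ is bounded below away from $Z$, we have $|\widetilde E(\sigma)|=O(e^{A_0\operatorname{Re}\sigma})$ on the half-plane.

Fix $0<h_0<e^{-A_0}$, and let $\phi$ be smooth with compact support in $(0,h_0)$. Let $\Phi(\sigma):=\int\phi(h)h^{\sigma-1}dh$. Integrating by parts twice shows that $|\Phi(\sigma)|=O\big((1+|\sigma|)^{-2}h_0^{\operatorname{Re}\sigma}\big)$ on the half-plane. Mellin inversion for $\phi$ gives
$$\int_0^1E(h)\phi(h)\,\frac{dh}h=\frac1{2\pi}\int_{\mathbb R}\widetilde E(x+it)\,\Phi(x+it)\,dt$$
at $x=-D-1/2$. By Cauchy's theorem, the right side is unchanged as $x$ increases. It tends to zero as $x\to\infty$, so $E$ vanishes on $(0,h_0)$.

By analyticity, $M(h)=\sum_{l\in Z}\rho_lh^l$. Expanding in powers of $1-h$ gives $v(a)=\sum_{l\in Z}\rho_l(-1)^a\binom la$. Therefore
$$\langle v,\chi\rangle=\sum_{l\in Z}(-1)^l\rho_l\,\Delta^l\chi(0)=0,$$
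which contradicts $\langle v,\chi\rangle\ge\delta$. ∎

### A.2 Proofs of Lemmas 3.2 and 3.3

For $r\ge1$, define
$$\omega_r(a):=\beta\,\mathbf 1[r=1]+\sum_{c\ge1}\mu_c\frac c{(a+c)^r}.$$
This sequence is nonincreasing. It is $\Omega((1+a)^{-r})$ because a nondegenerate reward has some $\mu_c>0$. By (2),
$$\omega_1(a)\le\frac{\varphi(a+1)}{a+1}.\tag{14}$$

**Lemma A.1.** *Fix $r\ge1$ and $\delta>0$. Let $\chi$ be finitely supported, with $\Delta^l\chi(0)=0$ whenever $b_{r+l}=0$. For disjoint $U,S\subseteq L$ with $|U|=r$, the sum $\sum_{j\in R(U)}w_j\chi(a_j(S))$ has an estimator with bias at most $\delta\sum_{j\in R(U)}w_j\,\omega_r(a_j(S))$.*

*Proof.* If $r=1$, let $h=1$. Otherwise draw $h\in[0,1]$ with density $\rho(h)\propto h^r(1-h)^r$. Set
$$\psi(a):=\mathbb E[\Delta^r\varphi(\mathrm{Bin}(a,h))].$$
By (1), $\Delta^l\psi(0)=b_{r+l}\,\mathbb E[h^l]$. Since $\mathbb E[h^l]\ge2^{-l}$, the sequence $\psi$ is nondegenerate, and its differences vanish exactly when $b_{r+l}=0$.

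We claim that $|\psi|=O(\omega_r)$. For $r=1$, we have $\psi(a)=\beta+\sum_{c>a}\mu_c\le2\omega_1(a)$. For $r\ge2$, we use
$$\frac{d^{r-2}}{dh^{r-2}}\,\mathbb E[\Delta^2\varphi(\mathrm{Bin}(a+r-2,h))]=\frac{(a+r-2)!}{a!}\,\mathbb E[\Delta^r\varphi(\mathrm{Bin}(a,h))],$$
where $h$ is held fixed in both expectations. Integrate against $\rho$ by parts $r-2$ times. The boundary terms vanish, and $|\rho^{(r-2)}(h)|=O(h)$. For $1\le c\le k+1$,
$$\int_0^1h\Pr(\mathrm{Bin}(k,h)=c-1)\,dh=\frac{c}{(k+1)(k+2)}.$$
Taking $k=a+r-2$ gives
$$|\psi(a)|=O\Big(\frac{a!}{(a+r)!}\sum_{c<a+r}c\,\mu_c\Big)=O(\omega_r(a)),$$
where the last step uses $a+c\le r(a+1)$ for $c<a+r$.

Apply Lemma 3.1 with $|S|$ in place of $n$. For each $\ell$, draw a uniform $\ell$-subset of $S$ and draw $h$. Keep each element of the subset with probability $h$, and call the result $S_\ell$. Output $\sum_\ell\gamma_\ell\,\Delta_UC(S_\ell)$. This is polynomially bounded. By (3), its mean is
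$$\sum_{j\in R(U)}w_j\sum_\ell\gamma_\ell\,\mathbb E[\psi(\mathrm{Hyp}(|S|,a_j(S),\ell))],$$
so the bias is as stated. ∎

*Proof of Lemma 3.2.* Let $r=|U|<d$. If $b_r=0$, output zero. Otherwise, apply Lemma A.1 with $S=L\setminus U$ and $\chi(a)=b_r\mathbf 1[a<d-r]$. Its hypothesis holds because $\Delta^l\chi(0)=0$ for $1\le l<d-r$, while $b_{r+l}\ne0$ for $l=0$ and for $l\ge d-r$.

Consider $j\in N(i)$ of degree $k\ge r$. It lies in $R(U)$ for $\binom{k-1}{r-1}$ sets $U\ni i$ of size $r$. Since $k-1+c\le r(k-r+c)$ for $c\geq 1$,
$$\binom{k-1}{r-1}\omega_r(k-r)\le r^r\,\omega_1(k-1).$$
Summing over $r$ and $j$ and using (14) bounds the total bias by $O(\delta)\,s_i(\mathbf 1)$. Rescaling $\delta$ completes the proof. ∎

*Proof of Lemma 3.3.* Draw $S=S_{\mathbf z}\setminus\{i\}$, and order $L\setminus\{i\}$ so that $S$ comes first. For a set $W\subseteq L\setminus\{i\}$ of size $d-1$, let $P_W$ consist of the elements outside $W$ that precede the last element of $W$.

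The set $W$ consists of the first $d-1$ elements of $N(j)\setminus\{i\}$ exactly when $W\subseteq N(j)$ and $a_j(P_W)=0$. Each large $j\in N(i)$ has one such $W$, and no small $j\in N(i)$ has any. If this $W$ lies in $S$, then $\chi(a_j(S))=0$. Otherwise $a_j(S)=|W\cap S|$. Hence
$$\sum_{j\in N(i)\text{ large}}w_j\chi(a_j(S))=\sum_{W\not\subseteq S}\chi(|W\cap S|)\sum_{j\in R(W\cup\{i\})}w_j\,\mathbf 1[a_j(P_W)=0].$$
We estimate each inner sum by Lemma A.1 with $r=d$. Its hypothesis is vacuous, since $b_{d+l}\ne0$ for all $l\geq 0$.

To bound the bias, fix $j\in N(i)$ and let $a=a_j(S)$. Suppose $W\subseteq N(j)\setminus\{i\}$ and $W\not\subseteq S$. The last element of $W$ has some rank $t\ge\max(a+1,d-1)$ in $N(j)\setminus\{i\}$. There are $\binom{t-1}{d-2}$ sets $W$ with this rank, and each has $a_j(P_W)=t-d+1$. Since $t+c\le d(t-d+1+c)$,
$$\sum_t\binom{t-1}{d-2}\omega_d(t-d+1)\le d^d\sum_c\mu_c\sum_{t>a}\frac c{(t+c)^2}\le d^d\,\omega_1(a).$$
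Thus the bias conditioned on $S$ is at most $O(\delta)\sum_{j\in N(i)}w_j\,\omega_1(a_j(S))$. By (14), its expectation is at most $O(\delta)\,s_i(\mathbf z)$. Rescaling $\delta$ completes the proof. ∎

## B Analysis for Section 4

*Proof of Lemma 4.1.* By linearity, take $f(S)=\min(|S\cap N|,c)$ and restrict all indices to $N$. Let $\xi_i\sim\mathrm{Bernoulli}(z_i)$ be independent, and set
$$\theta_i:=\frac{z_i}{1-z_i},\quad X:=\sum_{i\in O}\xi_i,\quad V:=\sum_{i\notin O}\xi_i,\quad Y:=X+V,\quad\Xi:=\sum_{i\notin O}\theta_i\xi_i,\quad\tau:=f(O).$$
Then
$$\partial_iF_f=\Pr(Y<c)+\Pr(Y=c,\ \xi_i=1),\qquad z_i\,\partial_iF_f=\mathbb E[\xi_i\mathbf 1_{Y\le c}].$$
Substituting these identities gives
$$\begin{aligned}F_f(\mathbf z)+\langle\mathbf g,\mathbf 1_O-\mathbf z\rangle&=c\Pr(Y>c)+|O\cap N|\Pr(Y<c)+\mathbb E[X\mathbf 1_{Y=c}]-\lambda\,\mathbb E[(X-\Xi)\mathbf 1_{Y\le c}]\\&\ge\tau-\mathbb E\big[(\tau-X)\mathbf 1_{Y=c}+\lambda(X-\Xi)\mathbf 1_{Y\le c}\big].\end{aligned}$$

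We show that the last expectation is at most $2\lambda\tau$, conditioned on any value $X=a$. It is zero if $a>c$. Otherwise $a\le\tau$, and it is at most $\lambda\tau$ if $a=\tau$. So assume $a<\tau$, and let
$$u:=c-a\ge1,\qquad\Theta:=\sum_{i\notin O}\theta_i,\qquad J:=\mathbb E[\Xi\,\mathbf 1_{V\le u}].$$
Since $\theta_iz_i=\theta_i-z_i$,
$$J=\sum_{i\notin O}(\theta_i-z_i)\Pr(V-\xi_i<u)\ge\Theta\Pr(V<u)-\mathbb E[V\mathbf 1_{V\le u}]\ge\Theta\Pr(V<u)-u.$$
For $i\notin O$, we have $\mathrm{Cov}(\xi_i,\mathbf 1_{V\ge u})=(1-z_i)\Pr(\xi_i=1,\ V=u)$. The Cauchy–Schwarz and AM–GM inequalities now give
$$u\Pr(V=u)=\mathrm{Cov}\Big(\sum_{i\notin O}\frac{\xi_i}{1-z_i},\ \mathbf 1_{V\ge u}\Big)\le\sqrt{\Theta\Pr(V<u)}\le\sqrt{J+u}\le\frac1{4\lambda}+\lambda(J+u).$$
Multiply by $(\tau-a)/u$, which is at most $\tau/c\le1$. Using $1/(4\lambda c)\le\lambda$, we get
$$(\tau-a)\Pr(V=u)\le\lambda\tau+\lambda J+\lambda(\tau-a).$$
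The conditional expectation is at most $(\tau-a)\Pr(V=u)+\lambda a-\lambda J\le2\lambda\tau$, as required. ∎
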